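# Bayesian causal discovery in high dimensions: Exact error rates and efficient optimal detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian causal discovery for linear structural equations with equal-variance Gaussian noise, a uniform prior on all directed acyclic graphs (DAGs) on $d$ vertices, and Gaussian edge weights. We solve this model exactly in the limit where the sample size $n$ is proportional to $d$. The posterior probability of an edge behaves as if its weight had been observed once, in Gaussian noise whose variance is given by an explicit entropy-power formula. This determines the limiting trade-off between false positives and false negatives for the optimal edge detector. We also find the limiting entropy of the posterior on DAGs. Both limits depend on $n/d$ alone. Although the optimal detector is defined by a sum over super-exponentially many graphs, we attain its performance to any fixed accuracy with $O(d^4)$ arithmetic operations, at every value of $n/d$. No sparsity, minimum edge strength or knowledge of the causal order is assumed.

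## I. Introduction

When the number of observations is comparable to the number of variables, a dense causal graph can rarely be recovered in full. The useful question is then how reliably its individual edges can be detected. Shaska and Mitra [2] posed this as a Neyman–Pearson problem, identified the optimal detector, and bounded its error rates by Rényi divergences between mixtures over DAGs. On small graphs, they found that it substantially outperforms standard methods.

Lungu, Shaska, Kontoyiannis and Mitra [1] showed that this detector thresholds posterior edge probabilities. They worked with the equal-variance linear model [3], a uniform prior on DAGs and Gaussian weights, and obtained posterior concentration rates for fixed $d$. They approximated the detector for $d\le7$ by a Markov chain costing $O(nd^5)$ operations per step. Two questions remain for large $d$: what are the optimal error rates, and can they be attained efficiently?

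Existing theory does not answer them. The later rates in [4] concern two variables. High-dimensional guarantees such as [5]–[8] concern exact recovery under sparsity or signal-strength conditions, and a ridge-based estimator is proposed in [9]. Under the prior of [1], however, there are about $d^2/4$ edges, many weights are small, and variances grow exponentially along the causal order.

We answer both questions for the model of [1], as $n/d\to\rho\in(0,\infty)$. Our contributions are these.

**(i)** We find the limiting law of the posterior probability of an edge, and hence the entire optimal error curve (Theorem 1).

**(ii)** We approximate the posterior edge probabilities, and attain this curve, to any fixed accuracy in $O(d^4)$ operations (Theorem 2).

**(iii)** We find the leading term of the expected log-posterior probability of the true DAG (Theorem 3).

**(iv)** We show that edge detection is asymptotically perfect exactly when $n/d\to\infty$, and no better than guessing exactly when $n/d\to0$ (Corollary 1).

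To our knowledge, these are the first exact limits of this kind for DAG learning. For regression with i.i.d. designs, a reduction to a scalar channel was predicted in [10], and the corresponding information formula was proved in [11], [12]. There, message passing can fall short of the Bayes optimum.

Here each equation is a regression with a very ill-conditioned design, produced by the graph itself. Our starting point is that the directions left undetermined by the data form the range of a *well-conditioned triangular* random matrix. Its shape acts much like spatial coupling [13], [14]: the weights of the most recent predecessors are seen almost without noise, which helps in estimating earlier ones. The resulting fixed-point equations have a conserved quantity involving the entropy power, and only one solution.

Several tools are borrowed. The iteration is a position-dependent form of orthogonal, or vector, approximate message passing [16], [17]. We analyze it by the auxiliary-iteration method of [18] and the state evolution theorem of [19]. Optimality follows from an area argument in the manner of Montanari and Tse [15]. Sorting variables by variance comes from [20], and our refinement of that order rests on the equal-variance principle of [3], [5].

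## II. The setting

### A. The model and the detection problem

The observations $\mathbf X^n$ are $n$ conditionally independent samples from
$$X=AX+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_d).$$
The support $S$ of $A$ is uniform over DAGs on $[d]=\{1,\dots,d\}$, with $S_{ji}=1$ meaning that $i$ is a parent of $j$. Given $S$, the nonzero entries of $A$ are i.i.d. $\mathcal N(0,\sigma_w^2)$. The constants $\sigma,\sigma_w>0$ are known. Probabilities refer to the joint law of $(A,\mathbf X^n)$. Logarithms are natural, $h$ denotes differential entropy, and $\mathrm{Ent}$ denotes discrete entropy.

Let $\chi=S+S^\top$ and $\pi_{ij}=\pi(\chi_{ij}=1|\mathbf X^n)$. The error rates of a detector $\hat\chi$ are
$$\varepsilon^+=\frac{\sum_{i<j}\mathbb P(\hat\chi_{ij}=1,\chi_{ij}=0)}{\sum_{i<j}\mathbb P(\chi_{ij}=0)},\qquad 
\varepsilon^-=\frac{\sum_{i<j}\mathbb P(\hat\chi_{ij}=0,\chi_{ij}=1)}{\sum_{i<j}\mathbb P(\chi_{ij}=1)}.$$
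Write $\varepsilon^*_{n,d}(\alpha)$ for the least $\varepsilon^-$ subject to $\varepsilon^+\le\alpha$. By the Neyman–Pearson lemma, it is attained by comparing all the $\pi_{ij}$ with one threshold, randomizing at ties [1], [2].

### B. A scalar channel and the main results

Let $\bar\chi$ be Bernoulli$(1/2)$ and, given $\bar\chi$, let $\bar w\sim\mathcal N(0,2\bar\chi)$. With $Z$ an independent standard normal, put $Y_t=\bar w+\sqrt tZ$. Then
$$\omega(t,y):=\mathbb P(\bar\chi=1|Y_t=y)=\Big[1+\sqrt{1+2/t}\;e^{-y^2/(t(t+2))}\Big]^{-1}.$$
Define the entropy power of $Y_t$ and the integral of its reciprocal:
$$N(t)=\frac{e^{2h(Y_t)}}{2\pi e},\qquad \Phi(\tau)=\int_0^\tau\frac{dt}{N(t)}.\tag{1}$$
For $\beta>0$, let $\tau(\beta)$ be the solution, unique by Lemma 2, of
$$\beta N(\tau)\Phi(\tau)=1+\tau.\tag{2}$$
Define the noise profile $F_\beta$ and the function $\Delta$ by
$$\Phi(F_\beta(x))=(1-x)\,\Phi(\tau(\beta)),\qquad 0\le x\le1,\tag{3}$$
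$$\Delta(\beta)=\max_{\tau>0}\Big\{\frac12\log\big(e\beta\Phi(\tau)\big)-\frac\beta2\log(1+\tau)\Big\}.\tag{4}$$
Finally, let $V_1<V_2$ be the order statistics of two independent uniform variables on $[0,1]$, independent of the above, and set
$$T=F_{\rho/V_2}(V_1/V_2).$$
Here $V_1,V_2$ represent the positions of two vertices in the causal order.

**Theorem 1 (Optimal error rates).** *As $d\to\infty$ with $n/d\to\rho\in(0,\infty)$, the pair $(\chi_{12},\pi_{12})$ converges in law to $(\bar\chi,\omega(T,Y_T))$. For every $\alpha\in(0,1)$,*
$$\varepsilon^*_{n,d}(\alpha)\to\mathbb P\Big\{Z^2\le T\Big(\lambda+\tfrac12\log(1+2/T)\Big)\Big\},$$
*where $\lambda\in\mathbb R$ is the unique solution of*
$$\mathbb P\Big\{Z^2>(T+2)\Big(\lambda+\tfrac12\log(1+2/T)\Big)\Big\}=\alpha.$$

**Theorem 2 (Efficient optimal detection).** *Fix $\rho,\eta>0$ and $\alpha\in(0,1)$, and let $n/d\to\rho$. There is a randomized algorithm that computes numbers $\hat\pi_{ij}$ from $\mathbf X^n$ in $O(d^4)$ operations, such that, for all large $d$,*
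$$\binom d2^{-1}\sum_{i<j}\mathbb E|\hat\pi_{ij}-\pi_{ij}|\le\eta.$$
*Moreover, thresholding the $\hat\pi_{ij}$ gives $\varepsilon^+\le\alpha$ and $\varepsilon^-\le\varepsilon^*_{n,d}(\alpha)+\eta$.*

We count exact operations on real numbers, including evaluations of elementary functions. The implied constant depends on $\rho,\eta,\alpha$. No claim is made about fixed-precision arithmetic.

**Theorem 3 (Posterior entropy).** *Let $\Delta_0=\Delta$, and let $\Delta_1$ be given by (4) with $\operatorname{arcosh}(1+\tau)$ in place of $\Phi(\tau)$. If $n/d\to\rho\in(0,\infty)$, then the true DAG $S$ satisfies*
$$-\binom d2^{-1}\mathbb E\log\pi(S|\mathbf X^n)\to\log2-\mathbb E\big[\Delta_1(\rho/V_2)-\Delta_0(\rho/V_2)\big].$$

**Corollary 1.** *Fix $\alpha\in(0,1)$ and let $d\to\infty$. Then $\varepsilon^*_{n,d}(\alpha)\to0$ if and only if $n/d\to\infty$, and $\varepsilon^*_{n,d}(\alpha)\to1-\alpha$ if and only if $n/d\to0$.*

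The limits involve neither $\sigma$ nor $\sigma_w$, and nothing special happens at $n=d$.

### C. The posterior given the layers

The first *layer* of a DAG is its set of sources, the second is the set of sources of what remains, and so on. Let $\Gamma$ be the resulting ordered partition. Given $\Gamma$, the parent sets are independent. For a vertex outside the first layer, the parent set is uniform among those subsets of the earlier layers that meet the preceding layer; see [21]. The likelihood factorizes over the rows of $A$, so given $\Gamma$ these rows are also independent under the posterior.

A fixed set of $k$ vertices spans no edge with probability at most $2^{-\binom k2}$. Indeed, choose a topological order for each such DAG and add any subset of the forward edges inside the set; all the resulting DAGs are distinct. Put
$$b=\lceil\log^2d\rceil,\qquad L=\lceil\log^5d\rceil.$$
By a union bound, with probability tending to one every layer has fewer than $b/2$ vertices.

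Unless stated otherwise, we now condition on such a $\Gamma$ and number the vertices layer by layer. The algorithm of Theorem 2 is not told this numbering. Our estimates hold along every sequence of such partitions, and hence uniformly over them. We write *w.o.p.* if the failure probability is $O(d^{-k})$ for every $k$. Constants $c,C>0$ may change from line to line. A set is *ancestral* if it contains the parents of all its members.

Rescale the data so that $\sigma=1$, and put $v=\sigma_w^2/2$ and $W=A/\sqrt v$. Let $\mathbf x_j,\epsilon_j\in\mathbb R^n$ collect the observations and the noise of variable $j$, and let $H_j=\sqrt v\,\mathbf x_j$. The $j$th equation becomes
$$\mathbf x_j=\sum_{i<j}W_{ji}H_i+\epsilon_j.\tag{5}$$
For $U\subseteq[d]$, let $H_U$ have columns $H_i$, $i\in U$, and put $K_U=I+H_UH_U^\top$.

The entries $W_{ji}$ with $j-i\ge b$ are i.i.d. copies of $\bar w$, independent of the remaining entries. Let $W^0$ be obtained by replacing the entries with $0<j-i<b$ by fresh copies of $\bar w$. W.o.p., all entries of both matrices are at most $\log d$ in modulus, so in operator norm
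$$\|W-W^0\|=O(\log^3d).\tag{6}$$

## III. Posterior asymptotics: A single equation

In this section $p\le d$, $p\asymp d$ and $n/p\to\beta$, for an arbitrary $\beta\in(0,\infty)$. Write $H=H_{[p]}$ and $K=K_{[p]}$. We study the regression
$$\mathbf y=Hw+\epsilon.\tag{7}$$
Here $w$ has i.i.d. entries distributed as $\bar w$, and $\epsilon\sim\mathcal N(0,I_n)$. They are independent of each other and of the weights and noise in the first $p$ equations.

### A. The design

Index the coordinates of $\mathbb R^{n+p}$ by $-n<i\le p$, so that $\mathbf y=(I,H)\binom{\epsilon}{w}$. Let $B=I-A_{[p],[p]}$ and $E=(\epsilon_1,\dots,\epsilon_p)$, and define
$$M=\frac1{\sqrt p}\begin{pmatrix}E\\-B^\top/\sqrt v\end{pmatrix},\qquad 
M^0=\frac1{\sqrt p}\begin{pmatrix}E\\(W^0_{[p],[p]})^\top\end{pmatrix}.$$
Since $HB^\top=\sqrt vE$ and $B$ is invertible,
$$\ker(I,H)=\operatorname{range}M.\tag{8}$$
The entries $M^0_{ik}$ are independent and centered, with variances $\mathbb I\{i<k\}/p$. By (6), w.o.p. $\|M-M^0\|=O(p^{-1/2}\log^3d)$. The next lemma is proved in Appendix A.

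**Lemma 1.**

*(a) W.o.p., all singular values of $M$ lie in $[1/C,C]$.*

*(b) Let $P$ be an independent uniform subset of $[p]$. W.o.p., every $i\in[p]\setminus P$ with $i\le p-\sqrt p$ satisfies*
$$H_i^\top K_P^{-1}H_i\le\big(Cp/(p-i)\big)^C.$$

*(c) We have $\mathbb E\log\det K=p\log(vn)+o(p)$. Also, for every $i$,*
$$H_i^\top K_{[i-1]}^{-1}H_i\le v(\|\epsilon_i\|^2+\|W_{i\cdot}\|^2).$$

### B. Smoothing and side information

We introduce two auxiliary parameters. For $\nu\in[0,1]$, let the label $\bar\theta$ equal $\bar\chi$ with probability $\nu$, and an erasure symbol otherwise. For $\kappa\in[0,1/2)$, let $\bar w^\kappa=\sqrt{1-\kappa}\,\bar w+\sqrt\kappa Z'$, with $Z'$ a fresh standard normal.

Extend (1)–(4) by using $h(\bar w^\kappa+\sqrt tZ\,|\,\bar\theta)$ in place of $h(Y_t)$. We write $\Delta_{\nu,\kappa}$ when the parameters matter, and $\Delta_\nu=\Delta_{\nu,0}$. Conditioning on $\bar\chi$ and the maximum entropy property of the Gaussian give
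$$\sqrt{t(t+2)}\le N(t)\le1+t.\tag{9}$$
The first bound is an equality for $\nu=1,\kappa=0$, in agreement with the notation of Theorem 3.

Let $\psi_t(y,\bar\theta)$ be the derivative in $y$ of the conditional log-density of $\bar w^\kappa+\sqrt tZ$. Let $J(t)=\mathbb E\psi_t^2=-\mathbb E\,\partial_y\psi_t$ be the conditional Fisher information.

**Lemma 2.**

*(a) Equation (2) has a unique solution, which decreases continuously from $\infty$ to $0$ as $\beta$ increases. Also,*
$$\Delta'(\beta)=\frac1{2\beta}-\frac12\log(1+\tau(\beta)).$$
*As $\kappa\to0$, both $\Delta(\beta)$ and $F_\beta(x)$ converge to their values at $\kappa=0$.*

*(b) For $\kappa>0$, we have $\limsup_{\beta\to0}\Delta(\beta)\le0$ and $\liminf_{\beta\to\infty}\Delta(\beta)\ge-\frac12\log N(0)$.*

*(c) With $F_\beta$ taken at $\nu=\kappa=0$,*
$$\lim_{\nu\downarrow0}\frac{\Delta_\nu(\beta)-\Delta_0(\beta)}\nu=\int_0^1I(\bar\chi;Y_{F_\beta(x)})\,dx.$$

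For a positive function $f$ on $[-\beta,1]$, and with $x^+=\max(x,0)$, put
$$\mathcal Tf(x)=\int_{x^+}^1\Big(\int_{-\beta}^{x'}\frac1f\Big)^{-1}dx'.$$
For $\kappa>0$, define profiles $s^k,F^k$ by $s^0\equiv1$ and
$$F^k=\mathcal T(s^k+F^k),\qquad 
s^{k+1}(x)=\begin{cases}1,&x\le0,\\ 1/J(F^k(x))-F^k(x),&x>0.\end{cases}\tag{10}$$

**Lemma 3.** *The recursion (10) uniquely defines bounded nonnegative functions, with $1/J(0)\le s^k\le1$. On $[0,1]$, each $F^k$ is jointly continuous in $(\beta,x)$, and $F^k\downarrow F_\beta$ as $k\to\infty$.*

Lemmas 2 and 3 are proved in Appendix B.

### C. The iteration

Fix $\kappa>0$. Attach to each $w_i$ a label $\theta_i$ as above, using independent erasures. Draw $\zeta\sim\mathcal N(0,I_{n+p})$ and form
$$\mathbf y^\kappa=\sqrt{1-\kappa}\,\mathbf y+\sqrt\kappa\,(I,H)\zeta=(I,H)\xi,\qquad 
\xi:=\sqrt{1-\kappa}\binom\epsilon w+\sqrt\kappa\,\zeta.$$
Thus $\mathbf y^\kappa$ follows (7) with weights $w^\kappa$ distributed as $\bar w^\kappa$.

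Write $s_i^k,F_i^k$ for the profiles at position $i^+/p$. Starting from $\mu^0=0$, compute
$$\begin{aligned}
\hat\xi^k&=\arg\min\Big\{\sum_i(\xi'_i-\mu_i^k)^2/s_i^k\;:\;(I,H)\xi'=\mathbf y^\kappa\Big\},\\
r_i^k&=\mu_i^k+(1+F_i^k/s_i^k)(\hat\xi_i^k-\mu_i^k),\\
\mu_i^{k+1}&=\mathbb I\{i>0\}\big[r_i^k+\psi_{F_i^k}(r_i^k,\theta_i)/J(F_i^k)\big].
\end{aligned}\tag{11}$$
Each round costs $O(d^3)$ operations and uses only $H,\mathbf y^\kappa,\theta$. By (8), we can write $\hat\xi^k=\xi+M\delta^k$.

**Proposition 1.** *Fix $k$.*

*(a) In probability, $\|\delta^k\|^2/p\to F^k(0)$, and the empirical law of $(i/p,\mathbb I\{w_i\ne0\},r_i^k)$, $i\in[p]$, converges weakly to the law of*
$$\big(V,\ \bar\chi,\ \bar w^\kappa+\sqrt{F^k(V)}\,Z\big),$$
*where $V$ is independent and uniform on $[0,1]$.*

*(b) Let $\nu=0$ and $p\le p'\le\min(d,p+4L)$, and suppose $(w,\epsilon)$ is independent of the first $p'$ equations. Modify the iteration as follows, allowing the modifications to depend on the data:*

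- *Replace $H$ by $H_U$, where $U$ is ancestral and $[p]\subseteq U\subseteq[p']$. Give the new coordinates position $1$.*
- *Replace $\mathbf y$ by $\mathbf y+\sum_{i\in U\setminus[p]}c_iH_i$, where $|c_i|\le\log d$.*
- *Perturb the profile values uniformly by $o_P(1)$, keeping them nonnegative.*

*If these conditions hold with probability tending to one, then $(r_i^k)_{i\in[p]}$ changes by $o_P(\sqrt p)$ in Euclidean norm.*

The proof is in Appendix C.

### D. The entropy of the response

The iteration gives a bound on the entropy of each new observation. We now show that the sum of these bounds leaves no slack.

**Proposition 2.** *For every $\nu\in[0,1]$,*
$$h(\mathbf y|H,\theta)=\frac n2\log(2\pi e)+\frac p2\log(vn)-p\Delta_\nu(\beta)+o(p).$$
*In particular, $I(\theta;\mathbf y|H)/p\to\Delta_\nu(\beta)-\Delta_0(\beta)$.*

*Proof.* Extend the sample to an infinite sequence, and let $\mathcal H$ consist of the weights and noise of the first $p$ equations. Let $K^{(m)}$ be the matrix $K$ formed from $m$ samples. Define
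$$D^\kappa(m)=\tfrac12\mathbb E\log\det(2\pi eK^{(m)})-h(\mathbf y^\kappa_{1:m}|\mathcal H,\theta).$$
The conditional law here depends on $\mathcal H$ only through the first $m$ rows of $H$. Given $\mathcal H$, the covariance of $\mathbf y^\kappa_{1:m}$ is $K^{(m)}$. Hence $D^\kappa(m)$ is the expected Kullback–Leibler divergence of its law given $(\mathcal H,\theta)$ from $\mathcal N(0,K^{(m)})$.

First let $\kappa>0$. Data processing through $(I,H)$ gives
$$0\le D^\kappa(m)\le-\frac p2\log N(0).\tag{12}$$

*Step 1: One new observation.* Suppose $m/p\to\beta'\in(0,\infty)$. Run (11) on the first $m$ samples, and let $\hat w$ be the last $p$ coordinates of $\hat\xi^k$. Then $\hat w-w^\kappa=-B^\top\delta^k/\sqrt{vp}$.

Row $m+1$ of $H$ equals $\sqrt v\,\mathbf e^\top B^{-\top}$, for a fresh $\mathbf e\sim\mathcal N(0,I_p)$. So the error in predicting $\mathbf y^\kappa_{m+1}$ using $\hat w$ is $\mathbf e^\top\delta^k/\sqrt p$ plus an independent standard normal.

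Let $\mathcal E$ be the event of Lemma 1(a) for $m$ samples. It is determined by $\mathcal H$ and independent of $\mathbf e$. The vector $\xi$ is feasible in (11), and the scores are Lipschitz and vanish at zero. It follows that $\|\delta^k\|\le C\|\xi\|$ on $\mathcal E$. By Proposition 1(a) and uniform integrability, the mean squared prediction error given $\mathcal E$ tends to $1+F^k(0)$.

On $\mathcal E^c$, predict zero. Since $\|B^{-1}\|\le(1+\|A\|)^p$, this event contributes at most
$$\tfrac12\mathbb E\Big[\mathbb I_{\mathcal E^c}\log\big(2\pi e(1+v\|\mathbf e\|^2(1+\|A\|)^{2p})\big)\Big]=o(1)$$
to the conditional entropy, by Cauchy–Schwarz. Using the Gaussian entropy bound and then letting $k\to\infty$, we obtain
$$\limsup h(\mathbf y^\kappa_{m+1}|\mathbf y^\kappa_{1:m},\mathcal H,\theta)\le\tfrac12\log\big(2\pi e(1+\tau(\beta'))\big).\tag{13}$$
This holds along every such sequence, and $\tau$ is continuous. It is therefore uniform for $m/p$ in compact subsets of $(0,\infty)$.

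*Step 2: The area argument.* Let $m_1/p\to\beta_1$ and $m_2/p\to\beta_2>\beta_1>0$. Summing (13), and using Lemmas 1(c) and 2(a),
$$\liminf\frac{D^\kappa(m_2)-D^\kappa(m_1)}p\ge\frac12\log\frac{\beta_2}{\beta_1}-\frac12\int_{\beta_1}^{\beta_2}\log(1+\tau)=\Delta(\beta_2)-\Delta(\beta_1).$$
Take $m_2=n$ and let $\beta_1\to0$. The lower bound in (12) and Lemma 2(b) give $\liminf D^\kappa(n)/p\ge\Delta(\beta)$. Next take $m_1=n$ and let $\beta_2\to\infty$. The upper bound in (12) and Lemma 2(b) give $\limsup D^\kappa(n)/p\le\Delta(\beta)$. Hence
$$D^\kappa(n)/p\to\Delta_{\nu,\kappa}(\beta).\tag{14}$$

*Step 3: Removing the smoothing.* Data processing gives $D^\kappa(n)\le D^0(n)$. For the other direction, let $t=\kappa/(1-\kappa)$, let $\mathbf y'=(I,H)\zeta$, and let $P$ be the support of $w$. Since $\mathbf y^\kappa=\sqrt{1-\kappa}(\mathbf y+\sqrt t\,\mathbf y')$,
$$\begin{aligned}
D^0(n)-D^\kappa(n)&\le I(\mathbf y';\mathbf y+\sqrt t\,\mathbf y'|\mathcal H,\theta)\\
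&\le I(\mathbf y';\mathbf y+\sqrt t\,\mathbf y'|\mathcal H,\theta,P)
\le\frac12\mathbb E\log\frac{\det(K_P+tK)}{\det K_P}.
\end{aligned}$$
The second inequality uses the conditional independence of $\mathbf y'$ and $P$. The third uses that, given $(\mathcal H,\theta,P)$, the vector $\mathbf y$ is Gaussian with covariance at least $K_P$.

Now $K_P+tK\preceq(1+t)(K_P+t\sum_{i\in[p]\setminus P}H_iH_i^\top)$. Add these rank-one terms in increasing order of $i$. Just before term $i$ is added, the matrix dominates both $K_P$ and $tK_{[i-1]}$. So that term increases the log-determinant by at most
$$\log\big(1+\min\{tH_i^\top K_P^{-1}H_i,\ H_i^\top K_{[i-1]}^{-1}H_i\}\big).$$
Use Lemma 1(b) where it applies. By Lemma 1(c), the last $\sqrt p$ indices and the exceptional event contribute $o(p)$ in expectation. Therefore
$$\limsup\frac{D^0(n)-D^\kappa(n)}p\le\frac{\beta t}2+\frac12\int_0^1\log\big(1+t(C/x)^C\big)\,dx.$$
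The right side tends to zero with $\kappa$. Thus (14) also holds at $\kappa=0$, by Lemma 2(a), and Lemma 1(c) completes the proof. ∎

## IV. Posterior asymptotics: The full graph

From now on $n/d\to\rho$. For clarity, a subscript $\Gamma$ marks information quantities computed given the fixed partition. Let $\theta^{(j)}$ consist of labels for the $j$th row $S_j$ of $S$, each entry being revealed independently with probability $\nu$.

**Lemma 4.** *If $n/j\to\beta\in(0,\infty)$, then $I_\Gamma(\theta^{(j)};\mathbf X^n)/j\to\Delta_\nu(\beta)-\Delta_0(\beta)$.*

*Proof.* Let $(p^-,p]$ be the layer preceding that of $j$. In the model (7), let $Q$ indicate that $w_i\neq0$ for some $i\in(p^-,p]$. Equation (5) has the law of (7) given $Q=1$. By the factorization of the posterior,
$$I_\Gamma(\theta^{(j)};\mathbf X^n)=I(\theta;\mathbf y|H,Q=1).$$
Conditioning on the binary variable $Q$ changes a mutual information by at most $\log2$. So, by Proposition 2, $I(\theta;\mathbf y|H,Q)/j$ has the asserted limit. So does $I(\theta;\mathbf y|H,Q=0)/j$, since $Q=0$ gives the model (7) with $p^-$ in place of $p$. As $\mathbb P(Q=1)\ge1/2$, the claim follows. ∎

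*Proof of Theorem 3.* The left side is $\binom d2^{-1}\mathrm{Ent}(S|\mathbf X^n)$. Conditioning on $\Gamma$ changes this entropy by at most $d\log d$, and partitions with a large layer contribute $o(d^2)$. For the other partitions,
$$\mathrm{Ent}_\Gamma(S|\mathbf X^n)=\sum_j\big[j\log2+O(b)-I_\Gamma(S_j;\mathbf X^n)\big].$$
Apply Lemma 4 with $\nu=1$ and bounded convergence, recalling that $V_2$ has density $2u$ on $[0,1]$. ∎

Letting $\nu\to0$ instead gives the converse bound for individual edges.

**Proposition 3.** *Under the unconditional law,*
$$\liminf\mathrm{Ent}(\chi_{12}|\mathbf X^n)\ge\mathrm{Ent}(\bar\chi|T,Y_T).$$

*Proof.* Given $\Gamma$, the labels $\theta_i^{(j)}$, $i\le j-b$, are independent. Hence
$$\nu\sum_{i\le j-b}I_\Gamma(S_{ji};\mathbf X^n)=\sum_{i\le j-b}I_\Gamma(\theta_i^{(j)};\mathbf X^n)\le I_\Gamma(\theta^{(j)};\mathbf X^n).$$
Each of these $S_{ji}$ is Bernoulli$(1/2)$. So, when $n/j\to\beta$, Lemmas 4 and 2(c) give
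$$\liminf\frac1j\sum_{i<j}\mathrm{Ent}_\Gamma(\chi_{ij}|\mathbf X^n)\ge\int_0^1\mathrm{Ent}(\bar\chi|Y_{F_\beta(x)})\,dx.$$
Sum over $j$ using Fatou's lemma, and average over $\Gamma$. Removing the conditioning on $\Gamma$ can only increase entropy. With the original vertex labels, all pairs then have the same conditional entropy. ∎

## V. Edge detection

To use (11), we need a suitable set of regressors for most vertices. The following result, proved in Appendix D, supplies one.

**Proposition 4.** *Let $\mathrm{rk}(i)$ be the rank of $\|\mathbf x_i\|$ in increasing order. With probability tending to one, $|\mathrm{rk}(i)-i|\le L$ for all $i$.*

*Moreover, sets $\hat U_1,\dots,\hat U_d$ can be computed from the data in $O(d^4)$ operations, with the following property. For each $j>5L$, with probability $1-o(1)$ uniformly in $j$, the set $\hat U_j$ is ancestral, contains all parents of $j$, and satisfies*
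$$[j-4L-1]\subseteq\hat U_j\subseteq[j-1].$$

The algorithm has three parameters: an integer $k$ and small numbers $\kappa,\eta'>0$. For each $j$ with $\mathrm{rk}(j)>\eta'd$, it does the following.

1. Run (11) with $\nu=0$, response $\mathbf x_j$ and design $H_{\hat U_j}$. Use the profiles for $\beta=n/\mathrm{rk}(j)$, and give vertex $i$ the position $\min\{1,\mathrm{rk}(i)/\mathrm{rk}(j)\}$.
2. For $i\in\hat U_j$ with $\mathrm{rk}(i)<\mathrm{rk}(j)$, let $\hat\pi_{ij}=\hat\pi_{ji}$ be $\omega(F_i^k+\kappa,r_i^k)$, truncated to $[\eta',1-\eta']$.

All remaining pairs receive $\hat\pi_{ij}=1/2$. The profiles are needed only on a compact range of $\beta$ and to accuracy $o(1)$, so the cost of tabulating them is negligible. The total cost is $O(d^4)$.

*Proof of Theorems 1 and 2.* Suppose $j/d\to u>\eta'$. Apply Proposition 1 with $p=j-4L-1$, $p'=j-1$, $w=(W_{ji})_{i\le p}$ and $\epsilon=\epsilon_j$. These weights are exactly i.i.d., because $4L\ge b$. The hypotheses of part (b) follow from Proposition 4 and Lemma 3.

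Write $(\chi,\pi,\hat\pi)$ for the values at a uniformly random pair of vertices. Average over $j$ and $\Gamma$, and take the limits
$$d\to\infty,\quad\text{then }k\to\infty,\quad\text{then }\kappa\to0,\quad\text{then }\eta'\to0.$$
By Proposition 1 and Lemmas 2 and 3, $(\chi,\hat\pi)$ converges in law to $(\bar\chi,\omega(T,Y_T))$. For fixed $\eta'$, the logarithmic loss of $\hat\pi$ is bounded and continuous. In the last limit we can use dominated convergence, since truncation increases this loss by at most $\log2$. Therefore
$$\mathbb E[-\chi\log\hat\pi-(1-\chi)\log(1-\hat\pi)]\to\mathrm{Ent}(\bar\chi|T,Y_T).$$
By Pinsker's inequality, the left side is at least
$$\mathrm{Ent}(\chi_{12}|\mathbf X^n)+2\,\mathbb E(\hat\pi-\pi)^2.$$
Proposition 3 now shows that $\limsup_d\mathbb E(\hat\pi-\pi)^2$ can be made arbitrarily small by the choice of parameters. This proves the first assertion of Theorem 2. Since $(\chi,\pi)$ has the law of $(\chi_{12},\pi_{12})$, it also proves the first assertion of Theorem 1.

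The limiting log-odds are distributed as
$$\frac{Z^2}{T+2}-\frac12\log(1+2/T)\quad\text{given }\bar\chi=0,\qquad 
\frac{Z^2}{T}-\frac12\log(1+2/T)\quad\text{given }\bar\chi=1.$$
Both laws are atomless. Both have support $\mathbb R$, because $T$ takes arbitrarily small values. Hence $\lambda$ is unique, and the error rates at every fixed threshold converge. Comparing the optimal detector with those at log-odds thresholds slightly above and below $\lambda$ gives the formula in Theorem 1. Thresholding the log-odds of $\hat\pi$ slightly above $\lambda$ gives the rest of Theorem 2. ∎

*Proof of Corollary 1.* For $0<\rho<\infty$, the two conditional laws of $(T,Y_T)$ are distinct and mutually absolutely continuous. So the limit in Theorem 1 lies strictly between $0$ and $1-\alpha$.

By (3) and Lemma 2(a), almost surely $T\to\infty$ as $\rho\to0$, and $T\to0$ as $\rho\to\infty$. The total variation distance between the two laws then tends to $0$ and $1$, respectively, so the limit tends to $1-\alpha$ and $0$. The claims follow by passing to subsequences, since $\varepsilon^*_{n,d}(\alpha)$ is nonincreasing in $n$. ∎

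## Appendix

### A. Proof of Lemma 1

**Lemma 5.** *Let $R$ have $a$ rows and independent entries, each distributed as $\bar w$ or $Z$. Let $\Pi$ be an independent orthogonal projection of rank $r$. For $0<\eta<1$,*
$$\mathbb P\big(\|r^{-1}R\Pi R^\top-I\|>\eta\big)\le2\cdot9^ae^{-c\eta^2r}.$$
*Consequently, there is $\gamma>0$ such that, if $a\le\gamma r$, the following holds with probability at least $1-2e^{-cr}$. Whenever $\|R'-R\|\le\sqrt r/5$, every $z\in\mathbb R^a$ equals $R'q$ for some $q\in\operatorname{range}\Pi$ with $\|q\|\le2\|z\|/\sqrt r$.*

*Proof.* For a unit vector $u$, the coordinates of $R^\top u$ are independent and centered, with unit variance and bounded sub-Gaussian norm. The Hanson–Wright inequality [22] gives
$$\mathbb P\big(|\|\Pi R^\top u\|^2-r|>\eta r/2\big)\le2e^{-c\eta^2r}.$$
A union bound over a $1/4$-net proves the first claim. With $\eta=1/2$, the $a$ singular values of $R'\Pi$ are at least $\sqrt{r/2}-\sqrt r/5\ge\sqrt r/2$. ∎

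*Proof of Lemma 1(a).* The upper bound follows from (6) and the standard norm bound for matrices with independent sub-Gaussian entries. For the lower bound, it suffices to solve $M^\top q=z$ with $\|q\|\le C\|z\|$, for every $z$.

Divide $[p]$ into $O(1)$ consecutive blocks $(k_a,k_{a+1}]$ of length at most $\gamma n$, with $k_0=0$. Let $\mathcal V_a$ consist of the vectors supported on $(-n,k_a]$ that are orthogonal to the first $k_a$ columns of $M$. This space has dimension $n$ and depends only on the first $k_a$ equations. It is therefore independent of the next block of columns of $M^0$.

By Lemma 5 and (6), w.o.p. we can prescribe $M^\top q$ on this block by adding to $q$ a vector in $\mathcal V_a$ of norm at most $C(\|z\|+\|q\|)$. This leaves the earlier blocks unchanged. Starting from $q=0$, we finish in $O(1)$ steps.

*Proof of Lemma 1(b).* The quantity $H_i^\top K_P^{-1}H_i$ is the least squared norm of a solution $q$ of $(I,H_P)q=H_i$. By (8) and part (a), it is at most $C\|\delta\|^2$ for any $\delta$ with
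$$(M\delta)_l=\mathbb I\{l=i\}\qquad\text{for all }l\in[p]\setminus P.\tag{15}$$

Put $\ell_0=p-i$, $\ell_{a+1}=\min\{p,\lfloor(1+\gamma/3)\ell_a\rfloor\}$ and $I_a=(p-\ell_a,p]$. Let $\mathcal V_a$ now consist of the $\delta$ supported on $I_a$ for which $M\delta$ vanishes on $I_a\setminus P$. Its dimension is at least $|I_a\cap P|$, which w.o.p. is at least $\ell_a/3$.

This space depends only on $P$ and $W_{I_a,I_a}$. So it is independent of the block of $M^0$ with rows $I_{a+1}\setminus I_a$ and columns $I_a$. Apply Lemma 5, once with $\Pi=I$ and once with the projection on $\mathcal V_a$, noting that $\ell_a\ge\sqrt p$. W.o.p., the same block of $M$ has norm at most $C\sqrt{\ell_a/p}$, and has a right inverse into $\mathcal V_a$ of norm at most $C\sqrt{p/\ell_a}$.

Start from $\delta=0$. At step $a$, add a vector in $\mathcal V_a$ to enforce (15) on $I_{a+1}\setminus I_a$. The constraints on $I_a$ are preserved. The first step gives $\|\delta\|\le C\sqrt{p/\ell_0}$, and each later step multiplies the norm by at most a constant. There are $O(1+\log(p/\ell_0))$ steps. A union bound over $i$ and $a$ finishes the proof.

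*Proof of Lemma 1(c).* Let $\Pi_i$ be the rank-$n$ projection on the row space of $(I,H_{[i-1]})$, and let $\xi^{(i)}=(\epsilon_i,W_{i,[i-1]})$. By (5),
$$H_i^\top K_{[i-1]}^{-1}H_i=v\|\Pi_i\xi^{(i)}\|^2.$$
This gives the second claim. By Lemma 5 with $a=1$, and (6), w.o.p. it equals $vn(1+O(d^{-1/3}))$ for all $i$. Now use
$$\log\det K=\sum_{i\le p}\log(1+H_i^\top K_{[i-1]}^{-1}H_i).$$
By the second claim and Cauchy–Schwarz, the exceptional event contributes $o(1)$ to the expectation. ∎

### B. Proofs of Lemmas 2 and 3

We use de Bruijn's identity, the Cramér–Rao bound, and the formula for the derivative of Fisher information (see [23]). Averaged over $\bar\theta$, they give
$$(\log N)'=J,\qquad J(t)\ge\frac1{1+t},\qquad J'=-\mathbb E(\partial_y\psi_t)^2\le-J^2.\tag{16}$$
Thus $N(t)/(1+t)$ and $1/J(t)-t$ are nondecreasing, and both are at most $1$.

*Proof of Lemma 2.* (a) By (9) and (16), the function $\Upsilon(\tau)=N(\tau)\Phi(\tau)/(1+\tau)$ increases strictly and continuously from $0$ to $\infty$. Equation (2) reads $\Upsilon(\tau)=1/\beta$, which proves the first claim.

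The $\tau$-derivative of the expression in (4) is $(1-\beta\Upsilon)/(2N\Phi)$. So $\tau(\beta)$ is its unique maximizer, and the envelope theorem gives $\Delta'$. Finally,
$$N_{\nu,\kappa}(t)=(1-\kappa)N_{\nu,0}\Big(\frac{t+\kappa}{1-\kappa}\Big).$$
By (9) and dominated convergence, $\Phi$ and $\Upsilon$ converge locally uniformly on $(0,\infty)$ as $\kappa\to0$. Their inverses, and hence $\tau$, $F_\beta$ and $\Delta$, converge as well.

(b) By (9), $\Phi(\tau)\le\operatorname{arcosh}(1+\tau)\le\log2+\log(1+\tau)$. Since $\log(eu)\le u$, we get $\Delta(\beta)\le\frac\beta2\log2$. For the other bound, take $\tau=1/\beta$ in (4) and use $\beta\Phi(1/\beta)\to1/N(0)$.

(c) At $\kappa=0$, we have $h(Y_t|\bar\theta)=h(Y_t)-\nu I(\bar\chi;Y_t)$. Therefore
$$\Phi_{\nu,0}(\tau)=\int_0^\tau\frac{e^{2\nu I(\bar\chi;Y_t)}}{N_{0,0}(t)}\,dt.$$
By the envelope theorem, the required derivative is
$$\frac1{\Phi(\tau(\beta))}\int_0^{\tau(\beta)}\frac{I(\bar\chi;Y_t)}{N(t)}\,dt.$$
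The substitution $t=F_\beta(x)$ gives the result. ∎

*Proof of Lemma 3.* The operator $\mathcal T$ preserves order and is homogeneous of degree one. Let $s$ be bounded above and away from zero, and suppose that $F,\tilde F$ are bounded nonnegative solutions of $F=\mathcal T(s+F)$. If $c:=\sup(s+F)/(s+\tilde F)>1$, then $F\le c\tilde F$. This gives
$$s+F\le c(s+\tilde F)-(c-1)s,$$
contradicting the definition of $c$. By symmetry, $F=\tilde F$.

Direct integration shows that $F^0(x)=e^{(1-x^+)/\beta}-1$ is the solution for $s^0\equiv1$. By (16), $s^1\le s^0$. If $s^{k+1}\le s^k$, then the iterates of $F\mapsto\mathcal T(s^{k+1}+F)$, started at $F^k$, decrease to a solution $F^{k+1}\le F^k$. By (16), this gives $1/J(0)\le s^{k+2}\le s^{k+1}$. So all the profiles exist and decrease with $k$.

For $\beta$ in a compact set, the $F^k$ are uniformly Lipschitz on $[0,1]$. Continuity in $\beta$ follows by induction on $k$, from the Arzelà–Ascoli theorem and uniqueness.

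Let $s,F$ be the limits as $k\to\infty$, and put $G(x)=\int_{-\beta}^x1/(s+F)$. Passing to the limit in (10), we have on $(0,1)$
$$F'=-1/G,\qquad G'=J(F),$$
with $F(1)=0$ and $G(0)=\beta/(1+F(0))$. De Bruijn's identity now shows that **$G\,N(F)$ is constant**. Hence $\Phi(F)$ is affine, with slope
$$-\frac1{G\,N(F)}=-\frac{1+F(0)}{\beta N(F(0))}.$$
Since $F(1)=0$, the value $F(0)$ satisfies (2), and $F$ satisfies (3). ∎

### C. Proof of Proposition 1

We use the following case of Han's state evolution theorem [19, Section 2.3]. It is obtained by applying that theorem to the symmetric matrix with off-diagonal blocks $M^0,M^{0\top}$, with its additive terms chosen to cancel the Onsager terms. Products and quotients of vectors are coordinatewise.

**State evolution.** *Let $M^0$ be an $(n+p)\times p$ matrix, $n\asymp p$, with independent centered entries of sub-Gaussian norm $O(p^{-1/2})$. Let $\Omega$ be its matrix of variances. For a fixed number of steps $t=1,2,\dots$, put*
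$$\begin{aligned}
q^t&=f_t(z^1,\dots,z^{t-1}),& g^t&=M^{0\top}q^t-\sum_{l<t}(\Omega^\top\mathbb E\,\partial_lf_t)\,u^l,\\
u^t&=c^tg^t,& z^t&=M^0u^t-(\Omega c^t)\,q^t.
\end{aligned}\tag{17}$$
*Here the $c^t$ are deterministic vectors with bounded entries. Each $f_t$ acts on coordinate $i$ through a deterministic function $f_{t,i}$ with $f_{t,i}(0)=O(\log p)$ and uniformly bounded derivatives of orders one to three. Expectations are evaluated at centered Gaussian variables $\mathsf Z^l$, defined recursively together with $\mathsf G^l$ by*
$$\mathbb E[\mathsf G^t\mathsf G^l]=\Omega^\top\mathbb E[f_tf_l],\qquad 
\mathbb E[\mathsf Z^t\mathsf Z^l]=\Omega\big(c^tc^l\,\mathbb E[\mathsf G^t\mathsf G^l]\big).$$
*Then, for uniformly pseudo-Lipschitz functions $\phi_i$ of order two,*
$$\frac1p\sum_i\big[\phi_i(z_i^1,\dots,z_i^t)-\mathbb E\phi_i(\mathsf Z_i^1,\dots,\mathsf Z_i^t)\big]\to0$$
*in probability. The same holds for $g$ and $\mathsf G$.*

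We apply this conditionally on $(\xi,\theta,w)$, noting that $\|\xi\|_\infty\le\log d$ w.o.p. In our case $\Omega_{ik}=\mathbb I\{i<k\}/p$, so $\Omega^\top$ and $\Omega$ form normalized partial sums. By induction on $t$ and the law of large numbers, the coefficients and covariances converge in probability, uniformly over coordinates. Their limits are obtained by also averaging over $(\xi_i,\theta_i)$, and replacing $\Omega^\top f$ by $\int_{-\beta}^xf$ and $\Omega c$ by $\int_{x^+}^1c$.

A uniform $o_P(1)$ change in the coefficients changes each iterate by $o_P(\sqrt p)$. We may therefore use the limiting coefficients, and the limiting Gaussian variables are independent of $(\xi_i,\theta_i,w_i)$.

The scores are regular enough for this. Given $\bar\theta$, the relevant law is Gaussian or a mixture of two centered Gaussians with variances $t+\kappa$ and $t+2-\kappa$. So $\psi_t$ is a linear function plus a Schwartz function, both depending smoothly on $t\ge0$.

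*Proof of (a).* We imitate each round of (11) by a phase of $t_0$ steps of (17). In phase $k$, write $s=s^k$, $F=F^k$ and $G(x)=\int_{-\beta}^x1/(s+F)$. Given an input vector $e$, number the steps within the phase by $t=1,\dots,t_0$, and set $z^0=g^0=0$ and
$$q^t=\frac{e-z^{t-1}}{s+F},\qquad g^t=M^{0\top}q^t+g^{t-1},\qquad u^t=\frac{g^t}G,\qquad z^t=M^0u^t-Fq^t.\tag{18}$$

In phase $0$, take $e=-\xi$. In a later phase, let $z$ be the last iterate of the preceding phase, and let $\bar F$ be its limiting variance profile. Take $e_i=-\xi_i$ for $i\le0$, and
$$e_i=z_i+\psi_{\bar F_i}(\xi_i+z_i,\theta_i)/J(\bar F_i)\qquad\text{for }i>0.$$
Since $\mathbb E\,\partial_y\psi=-J$, we have $\mathbb E[\partial e_i/\partial z_i]=0$. Thus earlier phases contribute no terms to the sum in (17). Together with $F(x)=\int_{x^+}^11/G$, this shows that the phases (18), run in succession, form an instance of (17).

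By Gaussian integration by parts, in the limit $e_i$ is uncorrelated with all the Gaussian iterates. Its second moment $\bar s$ equals $1/J(\bar F)-\bar F$ at positive positions in later phases, and $1$ otherwise. Define the positive linear operator
$$\mathcal Lf(x)=\int_{x^+}^1\frac1{G(x')^2}\Big(\int_{-\beta}^{x'}\frac f{(s+F)^2}\Big)dx'.$$
State evolution gives
$$\operatorname{Var}\mathsf Z^t=\mathcal L(\bar s+\operatorname{Var}\mathsf Z^{t-1}),\qquad 
\operatorname{Var}(\mathsf Z^{t+1}-\mathsf Z^t)=\mathcal L\operatorname{Var}(\mathsf Z^t-\mathsf Z^{t-1}).$$
It also shows that $\|u^t\|^2/p$ and $\|u^{t+1}-u^t\|^2/p$ converge to the values of these two profiles at $x=0$.

Now $\mathcal L(s+F)=F\le(1-c)(s+F)$. So $\mathcal L$ is a contraction in the norm $\sup|f|/(s+F)$. By induction on the phase, as $t_0\to\infty$ we have, uniformly,
$$\bar s\to s,\qquad\operatorname{Var}\mathsf Z^{t_0}\to F,\qquad\operatorname{Var}(\mathsf Z^{t_0}-\mathsf Z^{t_0-1})\to0.\tag{19}$$

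Write $a\approx a'$ if $\|a-a'\|/\sqrt p\to0$ in probability as $d\to\infty$ and then $t_0\to\infty$. Suppose that $e\approx\mu^k-\xi$, as is true for $k=0$. At $t=t_0$, (18) and (19) give
$$e-M^0u^t=sq^t+z^{t-1}-z^t\approx sq^t,\qquad M^{0\top}q^t=g^t-g^{t-1}\approx0.$$
Since $\|M-M^0\|\to0$ in probability, it follows that
$$M^\top\big[(\mu^k-\xi-Mu^t)/s\big]\approx0.$$
The vector $\delta^k$ solves these normal equations exactly. By Lemma 1(a), $\delta^k\approx u^t$. Substituting in (11),
$$r^k\approx\mu^k-(s+F)q^t\approx\xi+z^t.$$
By the regularity of the scores, the next input satisfies $e\approx\mu^{k+1}-\xi$. This closes the induction. Both assertions of (a) now follow from state evolution and (19).

*Proof of (b).* Mark the modified run by tildes, and extend the vectors of the original run by zeros. Use the same smoothing noise on common coordinates, so that $\|\tilde\xi-\xi\|=o_P(\sqrt p)$.

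Form the matrix $M$ for the first $p'$ equations, keeping the normalization $p^{-1/2}$, and retain the columns in $U$. Since $U$ is ancestral, the rows in $[p']\setminus U$ vanish; delete them to obtain $\tilde M$. Its range is $\ker(I,H_U)$. By Lemma 1(a), its singular values lie in $[1/C,C]$, simultaneously for all such $U$. Its first $p$ columns are those of $M$, extended by zeros.

Suppose that $\|\tilde\mu^k-\mu^k\|=o_P(\sqrt p)$, and let $q=(\mu^k-\xi-M\delta^k)/s^k$, so that $\|q\|=O_P(\sqrt p)$. The residual of the modified normal equations at $\delta^k$ is $\tilde M^\top q+o_P(\sqrt p)$. The first $p$ coordinates of $\tilde M^\top q$ are zero.

The others are among the inner products of $q$ with columns $p+1,\dots,p'$, restricted to $(-n,p]$. These restricted columns are independent of $q$, and their entries are centered and uncorrelated, with variances at most $2/p$. So the sum of the squares of all these inner products is $O_P(L)$.

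It follows that $\|\tilde\delta^k-\delta^k\|=o_P(\sqrt p)$. By the regularity of the scores, the same bound holds for $\tilde r^k-r^k$ and $\tilde\mu^{k+1}-\mu^{k+1}$. Induction completes the proof. ∎

### D. Proof of Proposition 4

*The ranks.* Let $R_k=\max_{i\le k}\|\mathbf x_i\|$. If $k$ is a parent of $j$, then conditioning on $S$, the noise and all weights other than $A_{jk}$ gives
$$\mathbb P(\|\mathbf x_j\|\le t\|\mathbf x_k\|\mid\cdots)\le\mathbb P(\sigma_w|Z|\le t).\tag{20}$$
For $j\ge k+b$, given the earlier equations, the vertex attaining $R_k$ is a parent of $j$ with probability $1/2$. So $\|\mathbf x_j\|>2R_k$ with conditional probability at least $c$. Hence w.o.p. $R_{k+2b}>2R_k$ for all $k\le d-2b$.

Now let $j\ge i+L$. If these inequalities hold for the equations before $j$, then at least $b$ vertices $k\le j-b$ satisfy $\|\mathbf x_k\|\ge d^4R_i$. Except with probability $2^{-b}$, one of them is a parent of $j$. By (20), $\|\mathbf x_j\|\le R_i$ then has probability $O(d^{-4})$. A union bound shows that, with probability tending to one, all pairs at distance at least $L$ are ranked correctly. This proves the first claim, which we assume below.

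*The sets.* Define
$$U^-=\{i:\mathrm{rk}(i)<\mathrm{rk}(j)-2L\},\qquad U^+=\{i:\mathrm{rk}(i)\le\mathrm{rk}(j)+2L\},$$
$$f(U)=\log\det K_U-|U|\log(vn)+d^{-1/4}|U|.$$
Minimize $f$ over $U^-\cup\{j\}\subseteq U\subseteq U^+$, and let $\hat U_j$ be the minimizer with $j$ removed.

The function $f$ is submodular, because $\det K_U$ is a principal minor of the positive definite matrix $I+H_{[d]}^\top H_{[d]}$. A submodular function can be minimized with a number of evaluations and arithmetic operations polynomial in the size of its ground set [24]. Here that size is $O(L)$. After one Schur complement, costing $O(d^3)$, each evaluation costs $O(L^3)$. The total over all $j$ is $O(d^4)$.

Put $p=j-4L-1$ and $\mathcal W=(p,j+4L]\cap[d]$. The rank bounds give
$$[p]\subseteq U^-\subseteq[j-1],\qquad[j]\subseteq U^+\subseteq[p]\cup\mathcal W.$$
In the rest of the proof, let $B=I-A_{\mathcal W\mathcal W}$ and $\Sigma=B^{-1}B^{-\top}$. Let $\mathbf Y$ have columns $\epsilon_k+\sum_{i\le p}W_{ki}H_i$, $k\in\mathcal W$. Then $H_{\mathcal W}=\sqrt v\,\mathbf YB^{-\top}$, and so
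$$I+H_{\mathcal W}^\top K_{[p]}^{-1}H_{\mathcal W}=B^{-1}\big(BB^\top+v\mathbf Y^\top K_{[p]}^{-1}\mathbf Y\big)B^{-\top}.\tag{21}$$
Apply Lemma 5 with the projection on the row space of $(I,H_{[p]})$, and use (6). W.o.p.,
$$\|n^{-1}\mathbf Y^\top K_{[p]}^{-1}\mathbf Y-I\|=O(d^{-2/5}),\qquad\|B\|=O(L\log d).$$
Thus (21) lies between $vn(1\pm Cd^{-2/5})\Sigma$ in the positive semidefinite order. Uniformly over $Q\subseteq\mathcal W$, we obtain
$$f([p]\cup Q)=f([p])+\log\det\Sigma_{QQ}+d^{-1/4}|Q|+O(d^{-1/3}).\tag{22}$$

Let $Q'=\mathcal W\setminus Q$. Since $\det\Sigma=\det B_{Q'Q'}=1$, the identity for complementary minors gives
$$\det\Sigma_{QQ}=\det(B^\top B)_{Q'Q'}=\det(I+\Lambda^\top\Lambda),\qquad\Lambda=A_{QQ'}(B_{Q'Q'})^{-1}.$$
This equals $1$ if $[p]\cup Q$ is ancestral. Otherwise, let $i$ be the largest vertex of $Q'$ having a child $k\in Q$. Triangularity gives $\Lambda_{ki}=A_{ki}$, so the determinant is at least $1+A_{ki}^2$.

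With probability $1-O(L^2d^{-1/10})$, all nonzero weights inside $\mathcal W$ exceed $d^{-1/10}$ in modulus. A non-ancestral set then incurs a cost of at least $d^{-1/5}/2$ in (22), which dominates the last two terms. Among ancestral sets, the penalty $d^{-1/4}$ per vertex dominates the error term.

The minimizer is therefore the smallest ancestral set containing $U^-\cup\{j\}$. This set lies in $[j]$, and removing $j$ leaves a set with all the stated properties. ∎
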